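\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Repeated Auctions without Regret against Rational Bidders:\\ A Threshold in the Stakes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A center sells $l$ items, one per round, to $n$ bidders with private, additive valuations that vary arbitrarily over a finite set. We ask what fraction of the optimal welfare it can guarantee while offering every bidder an undominated strategy whose regret against undominated rivals is $o(l)$. The answer is decided by the \emph{stakes}, the largest total transfer to or from a bidder that the rules allow. With stakes $O(l)$, the best guarantee that holds for all valuation sets is the success probability of the secretary problem, which tends to $1/e$. With any superlinear stakes, the guarantee tends to $1$. With exponential stakes, a finite mechanism gives the Vickrey outcome with probability $1-\varepsilon$, and honest bidding is the only strategy with zero regret against undominated rivals. The large transfers are never made when all bidders are honest.
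\end{abstract}

\section{Introduction}

Competitive analysis, in its additive form, judges a strategy by its regret: the most an agent could have gained had he known how his environment behaves. By this standard the Vickrey auction is perfect, since a truthful bid has no regret. Now suppose that the auction is held on each of $l$ days, and that our bidder values every item at $1$. His rival bids $1/2$ on the first day. From then on she bids $0$ if she won on that day, and $1$ if she lost. Truthful bidding earns $1/2$ in total, whereas giving up the first item would have earned $l-1$. Sealing the bids does not help, because the rival uses only the fact that she did or did not receive an item.

Tennenholtz \cite{Ten} proposed measuring regret only against \emph{rational} rivals, those who avoid weakly dominated strategies. He noted that a single second-price auction has zero regret. He also argued that in a repeated game, under a condition on the payoffs, rationality restricts only the last iteration, since any earlier action can be justified by the hope of a reward. In both observations the game is given. We ask the designer's question that lies between them. If the center may choose the whole multi-round mechanism, can it make the rivals' rationality count? How much welfare is compatible with small regret against rational rivals?

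We answer this for private valuations and arbitrary finite, randomized, history-dependent mechanisms. Let $\gamma_n$ be the optimal success probability in the secretary problem with $n$ candidates. If total transfers are $O(l)$, as in any sequence of ordinary auctions, then $\gamma_n$ is the best welfare guarantee, over all valuation sets, that rational strategies with sublinear regret can give. It is also the best guarantee against arbitrary rivals, so rationality is then worth nothing. If the rules may mention transfers of any larger order, the guarantee against rational rivals tends to $1$, while against arbitrary rivals it remains $\gamma_n$.

Efficient dynamic mechanisms are known when each bidder expects the others to follow an equilibrium \cite{BV,AS}, and there are prior-free mechanisms for bidders with limited liability \cite{CK,BSW}. The difficulty in our example is familiar from the gap between ex post and dominant-strategy implementation \cite{DRV}, and from policy regret \cite{ADT}. Yang, Kumar and Kroer \cite{YKK} study regret among interacting bidders with budget constraints, but keep the auction fixed. Our requirement is closest to the strategic simplicity of B\"orgers and Li \cite{BL}, who ask for best replies to all undominated play, given a belief about the others' preferences. We know of no earlier welfare bound for general repeated mechanisms under regret against undominated rivals. Bounds for dominant strategies cannot supply one by themselves, since, as we show, a mechanism can make every harmful reaction dominated.

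In Section 2 we define the model. Section 3 treats classical regret, as a benchmark and in order to prepare tools. The two main results follow: Section 4 gives the mechanisms with high stakes, and Section 5 proves the impossibility for linear stakes.

\section{Repeated bidding games}

Fix $n\ge2$ bidders and a finite set $V\subset[0,1]$ with $|V|\ge2$. Unlike in the bidding games of \cite{Ten}, a bidder does not know the valuations of the others.

\begin{definition}
A \emph{mechanism} has $l$ rounds, which may be preceded by an opening message from each bidder. In round $t$, bidder $i$ learns his valuation $v_{i,t}\in V$ for item $t$ and sends a private message. The center gives the item to at most one bidder. Each bidder learns whether he received it, and may be sent a further signal. After round $l$ each bidder is charged an amount, possibly negative. There are finitely many possible messages, signals and charges, and the center's decisions are arbitrary randomized functions of the past. The \emph{stakes} are the largest absolute value of a charge.
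\end{definition}

The valuation sequence $v$ is arbitrary, but is fixed before play. A strategy specifies a bidder's messages as a function of the valuations, wins and signals that he has seen. His payoff is the total value of his items minus his charge. An \emph{environment} $E$ of bidder $i$ consists of $v$ and the strategies of the others. We write $U_i(s_i,E)$ for his expected payoff. The next definition applies Definitions 3.1, 4.1 and 4.2 of \cite{Ten} to this setting.

\begin{definition}
A strategy \emph{dominates} another if it does at least as well in every environment and better in some. An undominated strategy is \emph{rational}, and an environment is rational if all its strategies are. The \emph{regret} of $s_i$ is
\[
\max_E\ \max_{s_i'}\ \bigl(U_i(s_i',E)-U_i(s_i,E)\bigr).
\]
Its \emph{rational regret} is the same maximum over rational $E$ only. A strategy of minimal rational regret is \emph{rationally competitive}.
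\end{definition}

Since the game is finite, every strategy is either rational or dominated by a rational one. Also, a regret bound continues to hold in expectation when the environment and the deviation are drawn at random, with any correlation.

\begin{definition}
A strategy profile has \emph{efficiency} $\alpha$ if, for every $v$, the expected total value of the items to their recipients is at least $\alpha\sum_t\max_i v_{i,t}$.
\end{definition}

Recall that $\gamma_n=\max_{1\le r<n}\frac rn\sum_{k=r}^{n-1}\frac1k$. Thus $\gamma_2=\gamma_3=1/2$ and $\gamma_n\to1/e$.

\section{Competitive analysis}

Retaliation is impossible if influence runs in only one direction. The center can arrange this by using the secretary auction of Hajiaghayi, Kleinberg and Parkes \cite{HKP} with the same order in all rounds.

\begin{claim}\label{secretary}
For every $V$ and $l$ there is a mechanism with stakes at most $l$ in which truthful bidding is rational, has zero regret, and has efficiency $\gamma_n$.
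\end{claim}

\begin{proof}
Draw one uniformly random order of the bidders, and let $r$ attain $\gamma_n$. In each round rank the bids, breaking ties by the bidders' names. The item goes to the first bidder in the order who outranks all of the first $r$, at the highest of their $r$ bids. Bidders learn only their own wins.

A bidder's messages affect only later bidders in the order, whose messages affect neither him nor his predecessors. Hence the offers he faces do not depend on his strategy, and truthful bidding is a best reply in every environment. Each item goes to the top-ranked bidder with probability $\gamma_n$.
\end{proof}

Higher efficiency requires a cycle of influence. Acyclicity of influence is a classical theme in strategy-proof allocation \cite{SS}; we need a version for finite valuation sets.

\begin{definition}
An \emph{allocation rule} is a map $x:V^n\to[0,1]^n$ with $\sum_kx_k\le1$. It has an \emph{arc} $j\to k$ if there are profiles $a,a'$ that agree outside $\{j,k\}$ and satisfy $a_k>a_k'$ and $x_k(a)<x_k(a')$. We allow $j=k$, and count such a loop as a cycle.
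\end{definition}

We use the following result on the game of googol (\cite{Fer}; \cite[Theorem 1.1]{GST}). For every $\delta>0$ there is a finitely supported, permutation-invariant distribution $\nu$ on $n$-tuples of distinct positive integers, under which no randomized stopping rule that reads the entries in order stops at the largest with probability above $\gamma_n+\delta$.

\begin{claim}\label{hard}
For every $\alpha>\gamma_n$ there are a finite set $V$ and a distribution $\mu$ of full support on $V^n$ such that every allocation rule without a cycle satisfies
$\Ex_\mu\sum_ka_kx_k(a)<\alpha\,\Ex_\mu\max_ka_k$.
\end{claim}

\begin{proof}
Choose $\delta\in(0,1)$ with $\gamma_n+2\delta<\alpha$, take $\nu$ as above, and multiply all entries by $n+1$. Let $H$ be the largest entry that occurs. Identify each integer $1\le i\le H$ with the valuation $\delta^{H-i}$, and let $V$ consist of these valuations. For $b$ in the support of $\nu$, obtain $b^-$ by lowering the largest entry $n$ steps. That entry remains the largest.

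Given $x$ without a cycle, number the bidders so that all arcs go forward. Let $y_k(b)$ be the minimum of $x_k(c)$ over the profiles $c$ that agree with $b$ in coordinates $1,\dots,k$. Since $\sum_ky_k\le1$, the $y_k$ are the stopping probabilities of a stopping rule.

Suppose that $b_k$ is the largest entry of $b$. We can pass from $b^-$ to any such $c$ in $n$ moves, each of which raises coordinate $k$ one step and changes at most one later coordinate. No move lowers $x_k$, as this would give a loop or a backward arc. Thus $x_k(b^-)\le y_k(b)$.

Give $b^-$ probability proportional to $\nu(b)$ divided by the highest valuation in $b^-$. All other valuations are at most $\delta$ times the highest, so the ratio of the two expectations in the claim is at most $\gamma_n+2\delta$. Mixing in a small multiple of the uniform distribution gives full support and keeps the ratio below $\alpha$ for all such $x$.
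\end{proof}

\subsection{Finding a cycle}

For the rest of this section fix $\alpha>\gamma_n$, take $V$ and $\mu$ from Claim \ref{hard}, and put $\theta=\min_a\mu(a)$. Consider any sequence of mechanisms with $l\to\infty$, each with a profile $s$ of efficiency $\alpha$.

In the \emph{reference run} the profiles $v_t$ are drawn independently from $\mu$ and the bidders use $s$. Let $w_{k,t}$ indicate that $k$ receives item $t$. For a set $I$ of rounds put
\[
N_k(a,I)=\frac1{\mu(a)}\sum_{t\in I}\mathbf 1[v_t=a]\,w_{k,t}.
\]
The linearly interpolated paths $\tau\mapsto N_k(a,[1,\tau l])/l$ are nondecreasing and $(1/\theta)$-Lipschitz. Passing to a subsequence, they converge jointly in distribution, in the uniform norm, to a random Lipschitz path $X$ on $[0,1]$.

By Fubini's theorem, for almost every $\tau$ the derivative $x^\tau$ of $X$ exists almost surely. By the law of large numbers it is an allocation rule. Efficiency gives
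\[
\int_0^1\Ex\sum_a\mu(a)\sum_ka_kx^\tau_k(a)\,d\tau\ \ge\ \alpha\,\Ex_\mu\max_ka_k .
\]
By Claim \ref{hard} we may therefore fix such a $\tau\in(0,1)$ at which $x^\tau$ has a cycle with positive probability.

There are only finitely many cycles and pairs of profiles. So, after renaming the bidders, we can fix a cycle $1\to2\to\dots\to m\to1$, with indices taken modulo $m$, constants $\eta,p_1>0$, and for each $k\le m$:
\begin{enumerate}
\item a \emph{perverse pair} $(a,a')$, agreeing outside $\{k-1,k\}$, with $a_k>a_k'$;
\item if $m\ge2$, a \emph{signalling pair} $(a,a')$, differing only in coordinate $k-1$.
\end{enumerate}
They are chosen so that, with probability at least $2p_1$, all these pairs simultaneously satisfy $x^\tau_k(a')-x^\tau_k(a)>\eta$. Indeed, if a loop has positive probability we take $m=1$. Otherwise $x_k^\tau$ is almost surely monotone in coordinate $k$, and raising $a_k'$ to $a_k$ turns a perverse pair into a signalling pair.

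\subsection{Experiments}

We now let the bidders pass a bit around the cycle without changing the distribution of what the center sees. The principle that transfers cannot deter a statistically undetectable deviation is a known one; see \cite{Rah}.

Let $d$ be the smallest gap in $V$, and put $\lambda=d\theta\eta/8<1$. An \emph{experiment} of bidder $k\le m$ consists of $m$ consecutive \emph{windows} of rounds. Each window has a sender and a receiver, namely $(k,k+1),(k+1,k+2),\dots,(k-1,k)$ in this order. The last window has length $L$ and uses the perverse pair of $k$. Every other window has length $\lfloor\lambda L\rfloor$ and uses the signalling pair of its receiver.

The \emph{block} $(k,K,h)$ consists of $K$ consecutive experiments of $k$, starting in round $\lceil(\tau+h)l\rceil$, with $L=\lfloor hl/(mK)\rfloor$. It ends by round $(\tau+2h)l$. Each experiment $e$ has an independent uniform bit $\beta_e$.

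Independently for each round $t$, draw two profiles $r^0_t,r^1_t$. Outside the windows they are equal and have law $\mu$. In a window with pair $(a,a')$ they are drawn as follows.
\begin{itemize}
\item With probability $2\theta$ they are independent and uniform on $\{a,a'\}$. We then put $\kappa_t^\beta=1$ if $r_t^\beta=a'$, and $\kappa_t^\beta=-1$ if $r_t^\beta=a$.
\item Otherwise they are equal, with law $(\mu-\theta\mathbf 1_a-\theta\mathbf 1_{a'})/(1-2\theta)$, and $\kappa_t^0=\kappa_t^1=0$.
\end{itemize}
Each $r_t^\beta$ has law $\mu$. The receiver $j$ of a window $I$ computes $Y^\beta=\sum_{t\in I}\kappa_t^\beta w_{j,t}$ for $\beta=0,1$. He \emph{hears} the bit with the larger sum, breaking a tie by a fair coin. A window of experiment $e$ is \emph{clear} if
\[
Y^{\beta_e}-Y^{1-\beta_e}\ge\theta\eta|I|/2 .
\]
A bidder's \emph{data} are his own coordinates of $r^0$ and $r^1$, the signs $\kappa$ and the coins of the windows in which he receives, and the bits of his own experiments.

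We shall consider strategies that run $s_i$ on substitute valuations, together with the true wins and signals. Bidder $i$ \emph{plays} $\beta$ in round $t$ if he substitutes $r^\beta_{i,t}$. In another bidder's experiment this choice matters only in the window in which $i$ sends. He \emph{relays} if he plays there the bit that he has just heard. He is \emph{scripted} if he simply uses $s_i$, and his true valuations are given by $r^{\beta_e}$ in each experiment $e$ and by $r^0$ elsewhere. Bidders outside the cycle are always scripted, and their valuations do not depend on the bits.

\begin{claim}\label{clear}
For every $K$ there is $h(K)>0$ with the following property. Fix at most $m$ disjoint blocks $(k,K,h)$, each with $h\le h(K)$ for its own $K$. If all bidders are scripted and $l$ is large, then with probability at least $p_1$ all windows are clear.
\end{claim}

\begin{proof}
The run has the law of the reference run. Condition on the run and on the bits, and consider a window $I$ with bit $\beta$, pair $(a,a')$ and receiver $j$. The signs are independent across rounds, and $\kappa^{1-\beta}_t$ has mean $0$. The mean of $\kappa_t^\beta$ is $\theta/\mu(a')$ if $v_t=a'$, is $-\theta/\mu(a)$ if $v_t=a$, and is $0$ otherwise. Hence, with probability tending to $1$,
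\[
Y^\beta-Y^{1-\beta}=\theta\bigl(N_j(a',I)-N_j(a,I)\bigr)+o(l).
\]

After division by $l$, the windows of a block tend to subintervals of $[\tau,\tau+2h]$ of length at least $\lambda h/(mK)$. As $h\to0$ with $K$ fixed, the difference quotients of $X$ over these intervals tend almost surely to $x^\tau$. Choose $h(K)<(1-\tau)/2$ so that for $h\le h(K)$ they are all within $\eta/8$ of $x^\tau$, except with probability at most $p_1/(2m)$.

Then, with probability at least $3p_1/2$, in every window the receiver's quotient at $a'$ exceeds his quotient at $a$ by more than $3\eta/4$. This is an open condition on the path, so convergence in distribution completes the proof.
\end{proof}

\begin{claim}\label{gain}
Consider a block $(k,K,h)$. Suppose that $k$ runs $s_k$ on substitute valuations, and that in each experiment $e$ of the block he plays $\beta_e$ and has true valuations $r^{\beta_e}$. Suppose that these bits have no other effect on any strategy or valuation. Assume that with probability at least $p$ the last windows of all $K$ experiments are clear, where $p^{1/K}\ge1-\lambda/6$. Then, for large $l$, a modification of $k$'s strategy that uses only his data raises his expected payoff by at least $gl$, where $g=p\lambda h/(3mK)$.
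\end{claim}

\begin{proof}
Put $Z_e=\sum_{t\in e}\bigl(r^{1-\beta_e}_{k,t}-r^{\beta_e}_{k,t}\bigr)w_{k,t}$. The last window contributes
\[
\tfrac12(a_k-a_k')\bigl(Y^{\beta_e}-Y^{1-\beta_e}\bigr).
\]
Among the other windows only the first contributes, and by at most $\lambda L$ in absolute value. So $|Z_e|\le2L$ always, and $Z_e\ge d\theta\eta L/4-\lambda L=\lambda L$ when the last window is clear.

Let $F_e$ be the event that the last windows of the first $e-1$ experiments of the block are clear. Bidder $k$ knows whether $F_e$ holds when experiment $e$ begins. Since $\Pr[F_{K+1}]\ge p$, some $e$ satisfies $\Pr[F_{e+1}\mid F_e]\ge1-\lambda/6$. For this $e$,
\[
\Ex[\mathbf 1_{F_e}Z_e]\ \ge\ p\Bigl(\bigl(1-\tfrac\lambda6\bigr)\lambda L-\tfrac\lambda6\cdot2L\Bigr)\ \ge\ \frac{p\lambda L}2\ \ge\ gl .
\]
Let $k$ play $1-\beta_e$ in experiment $e$ whenever $F_e$ holds. The bit that he plays is still uniform and independent of all the other randomness. So the joint law of the substitute valuations, allocations and charges is unchanged. The only change is that, on $F_e$, his true valuations in experiment $e$ belong to the opposite bit. His gain is therefore exactly $\Ex[\mathbf 1_{F_e}Z_e]$.
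\end{proof}

The benchmark follows at once.

\begin{claim}\label{classical}
Let $\alpha>\gamma_n$ and take $V$ from Claim \ref{hard}. Whatever the stakes, no sequence of mechanisms with $l\to\infty$ has profiles of efficiency $\alpha$ in which all regrets are $o(l)$.
\end{claim}

\begin{proof}
Use one block $(m,K,h(K))$ with $p_1^{1/K}\ge1-\lambda/6$. Let $m$ be scripted, and let $1,\dots,m-1$ relay, with true valuations $r^0$. Whenever all windows of the fully scripted run are clear, the two runs coincide. Claims \ref{clear} and \ref{gain} show that $s_m$ has linear regret.
\end{proof}

\section{Rational competitive analysis}

The rivals in the last proof misreport in order to relay, and nothing guarantees that this is rational. We now show that the center can make it irrational. It offers to carry out any manipulation on a bidder's behalf, on slightly better terms than he could obtain himself, in a way that leaves the others little or nothing to regret. Messages whose purpose is to dominate other messages are a standard device of implementation theory \cite{Jac,Sjo}. The estimate of what a manipulation earns uses inverse probability weighting \cite{HT}.

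The \emph{plain auction} consists of $l$ Vickrey auctions with bids in $V$ and uniform tie-breaking, in which bidders learn only their own wins. A \emph{plan} is a strategy in it: a function from the bidder's valuations so far and his record of wins and losses to a bid. For own valuations $c\in V^l$ and a fixed table $B$ of rival bids, let $W(\rho,c,B)$ be the expected payoff of the plan $\rho$. The truthful plan earns $S(c,B)=\sum_t(c_t-\max B_t)^+$. Put $\Delta(\rho,c,B)=S(c,B)-W(\rho,c,B)$.

\begin{claim}\label{loss}
Always $\Delta\ge0$. If $\rho$ is not the truthful plan, then $\Delta(\rho,c,B)>0$ for some $c$ and $B$.
\end{claim}

\begin{proof}
No bid earns more than $(c_t-\max B_t)^+$ in round $t$. Suppose that $\rho$ bids $b\ne c_t$ after valuations $c_1,\dots,c_t$ and some record. In rounds $1,\dots,t$ let all rivals bid what $\rho$ bids along that record. The record then has positive probability, and after it $\rho$ earns $(c_t-b)/n<(c_t-b)^+$ in round $t$.
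\end{proof}

\begin{definition}
Let $0<\varepsilon<1$, $\zeta=\varepsilon/(n+1)$ and $\Lambda=(1-\varepsilon)/\zeta$. In the \emph{filing mechanism} each bidder opens either by staying silent or by secretly \emph{filing} a plan other than the truthful one. He then bids in $V$ in every round, and learns only his own wins. The center secretly draws one mode for the whole game.
\begin{enumerate}
\item \emph{Market}, with probability $1-\varepsilon$. Each round is a Vickrey auction. If a bidder other than the winner has filed, the item is withheld and nothing is charged for it.
\item \emph{Idle}, with probability $\zeta$. All items are withheld. If exactly one bidder has filed, he is charged $\Lambda\bigl(S(c,B)-\frac12\Delta(\rho,c,B)\bigr)$. Here $\rho$ is his filed plan, $c$ lists his bids, and $B$ lists the others' bids.
\item \emph{Audit of $j$}, with probability $\zeta$ for each $j$. If $j$ has not filed, all items are withheld. Otherwise the center generates nominal winners $A_1,\dots,A_l$. Item $t$ is withheld if $A_t=j$, and is given free to $A_t$ if not. If $j$ is the only filer, he is paid $\Lambda\widehat W$.
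\end{enumerate}
The audit has two versions. In both, $\rho$ is the plan filed by $j$, $c$ lists his bids, and $B$ lists the others' bids.
\begin{enumerate}
\item[(a)] The sequence $A$ is uniform on $\{1,\dots,n\}^l$. Consider the plain auction in which $j$ has valuations $c$ and follows $\rho$ against the table $B$. Then $\widehat W$ is $n^l$ times the probability that its winners are $A$, times the payoff of $j$ in that event.
\item[(b)] The center obtains $A$ by running the plain auction on the submitted bids, with one change. For every filer it enters the bid prescribed by his filed plan, treating his submitted bids as valuations and his nominal wins as his record. Then $\widehat W$ is the payoff of $j$ in this run, under valuations $c$.
\end{enumerate}
A bidder is \emph{honest} if he stays silent and uses the truthful plan.
\end{definition}

\begin{theorem}\label{high}
For every $n$, $V$, $l$ and $\varepsilon$, honesty is rational in both versions of the filing mechanism. When all bidders are honest, the plain auction is run with probability $1-\varepsilon$, and otherwise nothing is allocated or charged. In particular, the efficiency is $1-\varepsilon$. Moreover:
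\begin{enumerate}
\item[(a)] In version (a) the stakes are at most $(n+1)n^ll/\varepsilon$. Honesty has rational regret $0$ and is the unique rationally competitive strategy.
\item[(b)] In version (b) the stakes are at most $(n+1)l/\varepsilon$. Honesty has rational regret at most $\varepsilon l$.
\end{enumerate}
\end{theorem}

\begin{proof}
The outcome under honesty is read off the rules. The bounds on the stakes hold because $\Lambda\le(n+1)/\varepsilon$, payoffs in the plain auction lie in $[-l,l]$, and $S-\Delta/2=(S+W)/2$. Fix a bidder $j$.

\emph{Step 1: staying silent and using a plan $\rho$ that is not truthful is dominated by filing $\rho$ and bidding truthfully.}
The two strategies earn the same in the audit of any rival. In version (a) the allocation there ignores $j$'s messages, and in version (b) the same bids are entered for him. If some rival files, both strategies earn $0$ in all the remaining modes.

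So suppose that no rival files. Let $W^*$ be the expected payoff of $\rho$ in the plain auction against the rivals' plans, which may react to their records. The silent strategy earns $(1-\varepsilon)W^*$.

Now let $j$ file and bid truthfully, so that $c=v_j$. In his audit $\Ex\widehat W=W^*$. For version (b) this is immediate. For version (a), the rivals see exactly the records that the winners $A$ would give them in the plain auction. Hence they submit the bids $B(A)$ that they would submit there. The probability of $A$ in the plain auction is a product of one-round probabilities along $A$, so it is the same against the rivals' plans as against the fixed table $B(A)$. The payoff along $A$ is also the same. Averaging over $A$ gives $W^*$.

In the market and idle modes the rivals see only losses, so they submit the same table $B^0$ in both. Since $\zeta\Lambda=1-\varepsilon$, the market, idle and audit modes together give $j$
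\[
(1-\varepsilon)\Bigl[S(v_j,B^0)-\bigl(S(v_j,B^0)-\tfrac12\Delta(\rho,v_j,B^0)\bigr)+W^*\Bigr]
=(1-\varepsilon)\Bigl[W^*+\tfrac12\Delta(\rho,v_j,B^0)\Bigr].
\]
By Claim \ref{loss} this is never less than $(1-\varepsilon)W^*$, and it is more in some environment.

\emph{Step 2: against honest rivals honesty is always a best reply, and every other strategy is worse for some $v$.}
The rivals' bids now form a fixed table $B$, namely their valuations. If $j$ bids according to a plan $\rho'$, the market mode contributes
\[
(1-\varepsilon)\bigl(S(v_j,B)-\Delta(\rho',v_j,B)\bigr).
\]
If he is silent, this is his whole payoff. Suppose that he has filed $\rho$. He sees only losses in the idle mode and in his audit, so he submits the same bids $c$ in both. Together these two modes contribute
\[
(1-\varepsilon)\Bigl[W(\rho,c,B)-S(c,B)+\tfrac12\Delta(\rho,c,B)\Bigr]=-\tfrac12(1-\varepsilon)\Delta(\rho,c,B)\le0 .
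\]
So honesty is a best reply. If $\rho'$ is not truthful, Claim \ref{loss} applied to $\rho'$ gives a strict loss for some $v$. If $\rho'$ is truthful and $j$ has filed, then $c=v_j$, and we apply the claim to $\rho$. In particular, honesty is rational.

\emph{Step 3: the regret.}
By Step 1, in a rational environment either all rivals are honest or some rival files. In the first case honesty is a best reply. In the second case $j$'s payoff comes only from the audits of his rivals. In version (a) it does not depend on his strategy, and in version (b) it lies in $[0,\varepsilon l]$. This gives both regret bounds. Finally, honest rivals are rational, so by Step 2 every other strategy has positive rational regret. This gives uniqueness in (a).
\end{proof}

In version (b) we claim only that the rational regret of honesty is small, and not that it is exactly minimal. Note also that the long messages and the large transfers are never used by honest bidders. They serve only to change which strategies are dominated.

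\section{Rational competitive analysis with linear stakes}

The filing mechanism pays a large amount in a rare event. We now prove that no mechanism obtains the same effect with stakes proportional to $l$.

\begin{theorem}\label{low}
Let $n\ge2$ and $\alpha>\gamma_n$, and take $V$ from Claim \ref{hard}. For every $C$ there is $c>0$ such that the following holds for all large $l$. In every mechanism with stakes at most $Cl$, every profile of rational strategies with efficiency $\alpha$ gives some bidder rational regret at least $cl$.
\end{theorem}

\noindent\emph{Idea of the proof.} We replace the relaying bidders of Claim \ref{classical} by rational ones, one at a time. As in \cite{Ten}, what makes relaying rational is the hope of a reward. To reward bidder $q$, the bidders after him on the cycle check whether his bits arrived. If so, they let him profit from experiments of his own. A strategy that dominates relaying must earn this profit as well. With linear stakes it cannot do so through a very rare event, so it must pass the check with constant probability.

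\begin{proof}
If the theorem fails, there is a sequence of such mechanisms and profiles $s$, with $l\to\infty$, whose largest rational regret is $R=o(l)$. Apply the constructions of Section 3 to this sequence. Every payoff lies in an interval of length $Dl$, where $D=2C+1$.

\medskip\noindent\emph{The schedule.} For $q=1,\dots,m$ in turn, choose $K_q$ with $p_q^{1/K_q}\ge1-\lambda/6$. Then choose $0<h_q\le h(K_q)$, requiring for $q>1$ that $2h_q\le2^{-K_{q-1}-1}g_{q-1}$. Put
\[
g_q=\frac{p_q\lambda h_q}{3mK_q},\qquad p_{q+1}=\frac{2^{-K_q-2}g_q}{D}.
\]
None of these numbers depends on $l$. Call $(q,K_q,h_q)$ \emph{block $q$}. The blocks are disjoint, with block $m$ first in time and block $1$ last. We prove the following by induction on $q\le m$, for large $l$.

\begin{quote}
$(H_q)$ Bidders $1,\dots,q-1$ have rational strategies, each determined by its owner's data, with the following property. Let them use these strategies with true valuations $r^0$, and let all other bidders be scripted. Then, with probability at least $p_q$, every window of blocks $q,\dots,m$ whose receiver is in $\{q,\dots,m\}$ is clear.
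\end{quote}

Claim \ref{clear} gives $(H_1)$. In the run of $(H_m)$, bidder $m$ uses $s_m$ in a random rational environment, and the bits of block $m$ affect only his valuations. Claim \ref{gain} then gives $R\ge g_ml$, a contradiction. So it remains to derive $(H_{q+1})$ from $(H_q)$ for $q<m$.

\medskip\noindent\emph{The environments.} Write $K=K_q$ and $U=U_q$; payoffs are now averaged over all the random draws. Call bidders $q+1,\dots,m$ the \emph{monitors}, and call blocks $q+1,\dots,m$ \emph{early}. Let $T$ be the event that every early window whose receiver is a monitor is clear.

We define random environments for $q$. In all of them, bidders $1,\dots,q-1$ are as in $(H_q)$. The true valuations of $q$ are given by $r^{\beta_e}$ in each experiment $e$ of block $q$, and by $r^0$ elsewhere. The monitors are told the bits of the early experiments and play them, and after block $q$ they play $0$. The environments differ in what the monitors do in block $q$.
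\begin{itemize}
\item In $E^*$ they play a common fresh uniform bit in each experiment. We take their true valuations to be those that they play, so each monitor $i$ simply uses $s_i$. Thus $E^*$ is always rational.
\item In $E_\xi$, for $\xi\in\{0,1\}^K$, each monitor has a \emph{mask} in $\{0,1\}^K$. It is zero if all the early windows in which he received were clear, and is fresh and uniform otherwise. In the $e$-th experiment he plays the bit that he has heard plus the $e$-th bit of his mask, modulo $2$. Monitor $m$ also adds $\xi_e$. The monitors ignore their true valuations, which we take to be $r^0$.
\end{itemize}

\medskip\noindent\emph{Step 1: a failed check hides the monitors' reactions.} For every strategy $\rho$ of $q$ that is determined by his data,
\begin{align}
2^{-K}\sum_\xi U(\rho,E_\xi)&=U(\rho,E^*),\label{average}\\
|U(\rho,E_\xi)-U(\rho,E^*)|&\le Dl\,\Pr\nolimits_\rho[T].\label{hidden}
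\end{align}
The probability of $T$ is the same in all these environments, since $T$ is decided before block $q$.

To prove this, consider a window of block $q$ in which one monitor $i$ sends to another monitor $i+1$. The two sequences $(r^0,\kappa^0)$ and $(r^1,\kappa^1)$ of this window are exchangeable, and their profiles differ only in coordinate $i$. Only $i$ and $i+1$ have data that depend on their order, and they do not use these data before the window. We may therefore draw the two sequences as ``used'' and ``unused'', and attach the labels $0$ and $1$ only when $i$ has chosen his bit. After this change, the valuations that $i$ substitutes do not depend on his bit. Nor does the event that $i+1$ hears that bit correctly, if we let the fair coin decide this event in case of a tie. Make this change in all such windows, both in $E^*$ and in $E_\xi$.

Let $\omega$ denote all the randomness, including the center's, except for the masks and the fresh bits of $E^*$. The event $T$ is determined by $\omega$. In all the environments, the payoff of $q$ is now the same function of $\omega$ and of the $K$ bits played by monitor $m$ in block $q$. In $E^*$ these bits are uniform given $\omega$.

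In $E_\xi$, let $z$ be the sum modulo $2$ of $\xi$ and all the masks. The $e$-th bit played by $m$ is the sum of $z_e$, the bit heard by $q+1$, and the hearing errors between monitors. The last two terms are determined by $\omega$ and the earlier bits of $m$. So whenever $z$ is uniform given $\omega$, the bits of $m$ are uniform as well. This is the case if $\xi$ is drawn uniformly, which gives (\ref{average}). It is also the case, for fixed $\xi$, whenever $T$ fails, which gives (\ref{hidden}).

\medskip\noindent\emph{Step 2: relaying is cheap.} Let $\sigma$ be the strategy of $q$ that relays in the early experiments and feeds his true valuations to $s_q$ elsewhere. We claim that
\begin{equation}\label{cheap}
U(\sigma,E^*)\ \ge\ U(s_q,E^*)-2h_{q+1}l-o(l).
\end{equation}
This needs proof, because a short deviation might attract a large charge.

Fix all the randomness except the center's, so that $E^*$ is one rational environment. Number the early experiments in order of time, and let $\sigma^e$ relay in the first $e$ of them only. Thus $\sigma^0=s_q$. For $y\in\{0,1\}^e$, let $G_y$ be the event that $q$ hears $y$ in these $e$ experiments. It is the same event under $\sigma^{e-1}$ and $\sigma^e$, since they differ only after he hears the $e$-th bit.

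Change the true valuations of $q$ in these experiments to those given by $r^{y_1},\dots,r^{y_e}$. The environment remains rational. In it, compare $s_q$ with the deviation that plays $0$ in experiment $e$ if he has heard $y$, and feeds the true valuations to $s_q$ in all other cases. The two strategies agree unless he hears $y$. That event is exactly $G_y$, and on it they produce the runs of $\sigma^e$ and $\sigma^{e-1}$, respectively. The deviation gains at most $R$.

These two runs have the same allocations before experiment $e$. Returning to the original valuations therefore changes the gain by at most $|e|\Pr[G_y]$, where $|e|$ is the number of rounds of the experiment. Summing over $y$,
\[
U(\sigma^{e-1},E^*)-U(\sigma^e,E^*)\le2^eR+|e| .
\]
The number of early experiments does not depend on $l$, and their total length is at most $2h_{q+1}l$. Summing over $e$ proves (\ref{cheap}).

\medskip\noindent\emph{Step 3: relaying is rewarded.} Couple the run of $\sigma$ in $E_0$ with the run in $(H_q)$. On the event described in $(H_q)$, the two runs coincide, window by window, until the end of block $q$. Indeed, $q$ hears every early bit correctly, all masks are zero, and the monitors hear every bit of block $q$ correctly.

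So, with probability at least $p_q$, the last windows of all the experiments of block $q$ are clear. In $E_0$ the bits of this block enter only through the valuations of $q$. By Claim \ref{gain}, there is a strategy $\sigma'$, determined by the data of $q$, with
\begin{equation}\label{reward}
U(\sigma',E_0)\ \ge\ U(\sigma,E_0)+g_ql .
\end{equation}

\medskip\noindent\emph{Step 4: some rational strategy passes the check.} Suppose that every rational strategy of $q$ that is determined by his data has $\Pr[T]<p_{q+1}$. Let $\rho$ be any strategy determined by his data. For each value of the data, choose a rational strategy that equals or dominates $\rho$, and call the result $\bar\rho$. By dominance, by (\ref{hidden}), and by the rationality of $E^*$, for every $\xi$ we have
\begin{equation}\label{cap}
U(\rho,E_\xi)\le U(\bar\rho,E_\xi)\le U(\bar\rho,E^*)+Dp_{q+1}l\le u,
\end{equation}
where $u=U(s_q,E^*)+R+Dp_{q+1}l$.

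In particular, the $2^K$ numbers $u-U(\sigma,E_\xi)$ are nonnegative. By (\ref{average}) and (\ref{cheap}), their average is at most
\[
(Dp_{q+1}+2h_{q+1})\,l+o(l)\ \le\ \tfrac34\,2^{-K}g_ql+o(l).
\]
Hence $u-U(\sigma,E_0)\le\frac34g_ql+o(l)$. Together with (\ref{reward}), this gives $U(\sigma',E_0)>u$ for large $l$, contradicting (\ref{cap}).

Thus some rational strategy of $q$, determined by his data, has $\Pr[T]\ge p_{q+1}$. Until the end of the early blocks, the valuations of $q$ are given by $r^0$ and the monitors behave as scripted bidders. So this strategy establishes $(H_{q+1})$, and the proof is complete.
\end{proof}

Theorem \ref{low} covers, for example, every sequence of $k$-price auctions with bids in $V$, with any adaptive reserve prices and any policy of disclosure. Together with Theorem \ref{high} it locates the threshold.

\begin{definition}
Let $M(l)\ge l$. An efficiency $\alpha$ is \emph{attainable with stakes $M$} if, for every finite $V$ and all large $l$, there are a mechanism with stakes at most $M(l)$ and a profile of rational strategies with efficiency $\alpha$, such that all rational regrets are $o(l)$.
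\end{definition}

\begin{corollary}
The supremum of the efficiencies attainable with stakes $M$ is $1$ if $M(l)/l\to\infty$, and is $\gamma_n$ otherwise.
\end{corollary}

\begin{proof}
If $M(l)/l\to\infty$, use Theorem \ref{high}(b) with $\varepsilon=(n+1)l/M(l)$. Otherwise there is a $C$ with $M(l)\le Cl$ for infinitely many $l$. Then Theorem \ref{low} excludes every $\alpha>\gamma_n$, and Claim \ref{secretary} attains $\gamma_n$.
\end{proof}

\section{Conclusion}

We have used rational competitive analysis as a criterion for designing repeated auctions. With linear stakes, the pessimism of \cite{Ten} about repeated games survives every choice of mechanism: in the worst case over valuation sets, the center does no better than by ordering the bidders once and solving a secretary problem in each round. With superlinear stakes, a single elimination of dominated strategies is worth a factor of $1/\gamma_n$ in welfare, which tends to $e$.

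Three questions remain open. We do not know whether exactly zero rational regret requires exponential stakes. Our proof gives no explicit value for the constant $c$ of Theorem \ref{low}, while Theorem \ref{high}(b) shows that, for $\alpha<1$ and large $C$, it is at most $(n+1)/C$. Finally, we do not know whether a fixed number of further rounds of elimination can take the place of high stakes.

\begin{thebibliography}{99}
\bibitem{ADT} R. Arora, O. Dekel and A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. ICML, 2012.
\bibitem{AS} S. Athey and I. Segal. An efficient dynamic mechanism. \emph{Econometrica} 81, 2013.
\bibitem{BV} D. Bergemann and J. V\"alim\"aki. The dynamic pivot mechanism. \emph{Econometrica} 78, 2010.
\bibitem{BL} T. B\"orgers and J. Li. Strategically simple mechanisms. \emph{Econometrica} 87, 2019.
\bibitem{BSW} M. Braverman, J. Schneider and S. M. Weinberg. Prior-free dynamic mechanism design with limited liability. arXiv:2103.01868.
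\bibitem{CK} S. Chassang and S. Kapon. Prior-free dynamic allocation under limited liability. \emph{Theoretical Economics} 17, 2022.
\bibitem{DRV} S. Dobzinski, S. Ron and J. Vondr\'ak. On the hardness of dominant strategy mechanism design. arXiv:2206.00334.
\bibitem{Fer} T. S. Ferguson. Who solved the secretary problem? \emph{Statistical Science} 4, 1989.
\bibitem{GST} N. Gravin, E. Sun and Z. G. Tang. Online ordinal problems: optimality of comparison-based algorithms and their cardinal complexity. arXiv:2204.01418.
\bibitem{HKP} M. T. Hajiaghayi, R. Kleinberg and D. C. Parkes. Adaptive limited-supply online auctions. ACM EC, 2004.
\bibitem{HT} D. G. Horvitz and D. J. Thompson. A generalization of sampling without replacement from a finite universe. \emph{Journal of the American Statistical Association} 47, 1952.
\bibitem{Jac} M. O. Jackson. Implementation in undominated strategies: a look at bounded mechanisms. \emph{Review of Economic Studies} 59, 1992.
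\bibitem{Rah} D. Rahman. But who will monitor the monitor? \emph{American Economic Review} 102, 2012.
\bibitem{SS} M. A. Satterthwaite and H. Sonnenschein. Strategy-proof allocation mechanisms at differentiable points. \emph{Review of Economic Studies} 48, 1981.
\bibitem{Sjo} T. Sj\"ostr\"om. Implementation in undominated Nash equilibria without integer games. \emph{Games and Economic Behavior} 6, 1994.
\bibitem{Ten} M. Tennenholtz. Rational competitive analysis. arXiv:cs/0112015.
\bibitem{YKK} Z. Yang, R. Kumar and C. Kroer. Impossibility of no-regret in multi-agent bidding. arXiv:2610.36666.
\end{thebibliography}

\end{document}
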